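# On the Convergence of a Globalized Semi-Smooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Ito and Kunisch for a globalized semi-smooth Newton method for $F(x)=0$ in $\mathbb{R}^m$. The function $F$ is locally Lipschitz, and the search directions are bounded by $b|F(x)|$ and satisfy a closure property. The length of each step is then at most a fixed multiple of the decrease of $|F|$ that it produces, and the whole sequence converges to a solution. Boundedness of the level set, B-differentiability and regularity at an accumulation point are not needed for this. As in the original theorem, the convergence is super-linear if $F$ is semi-smooth at the limit and all elements of its B-subdifferential there have inverses of norm less than $b$.

## 1 Introduction

We consider Newton methods with line search for an equation $F(x)=0$, where $F:\mathbb{R}^m\to\mathbb{R}^m$ is locally Lipschitz continuous. A typical example is $F(x)=x-\mathrm{Proj}_{\mathcal C}(x-f(x))$, whose zeros solve the variational inequality for $f$ on a closed convex set $\mathcal C$. Ito and Kunisch [IK] combine full semi-smooth Newton steps with Armijo steps for the merit function

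$$\theta(x)=|F(x)|^2 .$$

Their analysis builds on [HPR, P, Q, QS]. Related methods for $\ell^1$-penalized problems are studied in [HR].

The main result, [IK, Theorem 2.1], is proved there in three stages. First, accumulation points are shown to be solutions, by distinguishing cases according to the step sizes. Next, a regularity condition yields a local error bound, and with it a neighborhood that the iterates cannot leave. Finally, the rate is deduced from a local convergence theorem and a lemma, both quoted from [Q].

In Section 2 we prove convergence first and identify the limit afterwards. Written in terms of $|F|$ instead of $\theta$, both kinds of step satisfy

$$|x^{k+1}-x^k|\le \mathrm{const}\cdot\big(|F(x^k)|-|F(x^{k+1})|\big), \tag{1.1}$$

and the right-hand side telescopes. This removes the case distinction and the entire second stage, together with the hypotheses they use. It also supplies the error bound that makes the full Newton step acceptable, so no local convergence theorem is required. Beyond elementary real analysis we use only the theorems of Rademacher and Fubini. Section 3 contains three examples concerning the assumptions.

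Inequalities of type (1.1) are familiar from Caristi's fixed point theorem [Ca]. The closest use known to us is by Eisenstat and Walker [EW], who bound steps by the decrease of the residual to prove convergence of inexact Newton iterates for smooth equations. For geometrically decreasing residuals, step lengths are summed in [PT, Theorem 1] and in [R, Lemma 3.1]. The latter also uses the resulting error bound to obtain a super-linear rate. Our passage to the limit in the Armijo test is taken from [IK], the estimate for the Newton step is the usual one from [Q, QS], and Lemma 2.1 is a result of [QS] which we reprove. The contribution of this note is the observation that (1.1) holds in the setting of [IK], and the shorter proof and stronger statement that follow.

We now fix the notation. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. By Rademacher's theorem, the set $D_F$ where $F$ is differentiable has a complement of measure zero. The B-subdifferential $\partial_BF(x)$ consists of all limits of $F'(x_i)$ with $x_i\in D_F$ and $x_i\to x$. Its convex hull is $\partial F(x)$. The graph of $\partial_BF$ is thus the closure of the graph of $F'$, and the sets $\partial_BF(x)$ are nonempty and locally uniformly bounded. We write $F'(x;d)$ and $\theta'(x;d)$ for one-sided directional derivatives, and

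$$\theta^o(x;d)=\limsup_{y\to x,\ t\to0^+}\frac{\theta(y+td)-\theta(y)}{t}$$

for Clarke's directional derivative.

**Definition 1.1** ([QS]). The locally Lipschitz function $F$ is *semi-smooth* at $x$ if, for every $h\in\mathbb{R}^m$, the following limit exists:

$$\lim_{V\in\partial F(x+tw),\ w\to h,\ t\to0^+}Vw. \tag{1.2}$$

Fix $x^0\in\mathbb{R}^m$ and let $S=\{x:|F(x)|\le|F(x^0)|\}$. The hypotheses of [IK] involve constants $\bar\sigma,b>0$ and a direction $d(x)$ for each $x\in S$.

- (A.1) $S$ is bounded.
- (A.2) For all $x\in S$ we have $\theta'(x;d(x))\le-\bar\sigma\theta(x)$ and

$$|d(x)|\le b\,|F(x)|. \tag{1.3}$$

- (A.3) (Closure property.) Whenever $x_j\in S$, $x_j\to\bar x$ and $d(x_j)\to\bar d$, we have $\theta^o(\bar x;\bar d)\le-\bar\sigma\theta(\bar x)$.

Only (1.3) and (A.3) will be used.

**Algorithm** ([IK]). Fix $\beta,\gamma\in(0,1)$ and $\sigma\in(0,\bar\sigma)$. For $k=0,1,\dots$, stop if $F(x^k)=0$. Otherwise put $x^{k+1}=x^k+\alpha_kd^k$, with $\alpha_k$ and $d^k$ determined as follows.

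(i) Pick $V_k\in\partial_BF(x^k)$. If $V_kh^k=-F(x^k)$ has a solution with

$$|h^k|\le b|F(x^k)|\quad\text{and}\quad|F(x^k+h^k)|<\gamma|F(x^k)|,$$

take $d^k=h^k$ and $\alpha_k=1$.

(ii) If not, take $d^k=d(x^k)$, and let $\alpha_k$ be the first of the numbers $t=\beta,\beta^2,\dots$ for which

$$\theta(x^k+td^k)-\theta(x^k)\le-\sigma t\,\theta(x^k). \tag{1.4}$$

Two conventions are retained from [IK]. First, the Newton direction $h^k$ may serve as $d(x^k)$ in (ii). As in the proof given there, the hypotheses on $d(\cdot)$ apply to whichever direction is used. Second, for the rate of convergence it is assumed in [IK, Section 1] that $b>C$, where $C$ bounds $|V^{-1}|$ for $V\in\partial_BF(x)$ and $x$ in a neighborhood of the solution. Section 3 shows that neither convention can be omitted.

With these conventions, [IK, Theorem 2.1] makes three assertions for locally Lipschitz, B-differentiable $F$ under (A.1)–(A.3).

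(a) The iterates are bounded, $|F(x^k)|$ decreases strictly, and all accumulation points are zeros of $F$.

(b) The sequence converges if some accumulation point $x^*$ satisfies, for a constant $c$,

$$|h|\le c\,|F'(x^*;h)|\quad\text{for all }h\in\mathbb{R}^m. \tag{1.5}$$

(c) The convergence is super-linear if, in addition, $F$ is semi-smooth at $x^*$ and $\partial_BF(x^*)$ contains only nonsingular matrices.

## 2 Global and Super-linear Convergence

The following theorem contains these three assertions. We put $\kappa=\min(1-\gamma,\sigma/2)$.

**Theorem 2.1.** *Let $F:\mathbb{R}^m\to\mathbb{R}^m$ be locally Lipschitz, and let (1.3) and (A.3) hold.*

(a) *The Algorithm is well defined, and $|F(x^{k+1})|<|F(x^k)|$ at every step.*

(b) *Unless the Algorithm stops at a zero of $F$, the sequence $\{x^k\}$ converges to a point $x^*$ with $F(x^*)=0$, and*

$$|x^k-x^*|\le\sum_{j\ge k}|x^{j+1}-x^j|\le\frac b\kappa\,|F(x^k)|\quad\text{for all }k. \tag{2.1}$$

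(c) *If $F$ is semi-smooth at this limit $x^*$ and every $V\in\partial_BF(x^*)$ is nonsingular with $|V^{-1}|<b$, then alternative (i) is taken for all large $k$, and $x^k\to x^*$ super-linearly.*

*Proof.* Call $t>0$ *rejected* at $x\in S$ if $\theta(x+td(x))-\theta(x)>-\sigma t\theta(x)$. We shall use the following fact twice:

$$\text{if } t_j \text{ is rejected at } x_j\in S,\quad t_j\to0 \ \text{ and }\ x_j\to\bar x,\quad\text{then } F(\bar x)=0. \tag{2.2}$$

Indeed, by (1.3) we may pass to a subsequence with $d(x_j)\to\bar d$. Since $\theta$ is Lipschitz near $\bar x$, replacing $d(x_j)$ by $\bar d$ changes $\theta(x_j+t_jd(x_j))$ by $o(t_j)$. Rejection and (A.3) therefore give

$$-\sigma\theta(\bar x)\le\limsup_{j\to\infty}\frac{\theta(x_j+t_j\bar d)-\theta(x_j)}{t_j}\le\theta^o(\bar x;\bar d)\le-\bar\sigma\theta(\bar x).$$

As $\sigma<\bar\sigma$, this forces $\theta(\bar x)=0$.

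(a) Let $x^k\in S$ and $r_k:=|F(x^k)|>0$. By (2.2) for the constant sequence $x_j=x^k$, not all of $\beta,\beta^2,\dots$ are rejected at $x^k$. Hence $x^{k+1}$ is defined. Moreover,

$$\kappa\,\alpha_kr_k\le r_k-r_{k+1}. \tag{2.3}$$

In alternative (i) this holds because $\alpha_k=1$ and $r_{k+1}<\gamma r_k$. In alternative (ii) it follows from

$$\sigma\alpha_kr_k^2\le r_k^2-r_{k+1}^2\le2r_k(r_k-r_{k+1}).$$

Thus $r_{k+1}<r_k$ and $x^{k+1}\in S$, and (a) follows by induction.

(b) In both alternatives $|d^j|\le br_j$. Summing (2.3) we obtain

$$\sum_{j\ge k}|x^{j+1}-x^j|\le b\sum_{j\ge k}\alpha_jr_j\le\frac b\kappa\,r_k. \tag{2.4}$$

So $\{x^k\}$ has a limit $x^*$, and (2.1) holds. Suppose that $F(x^*)\ne0$. Then $r_k\ge|F(x^*)|>0$ for all $k$, and (2.4) implies $\alpha_k\to0$. Whenever $\alpha_k<\beta$, the step comes from (ii) and the preceding trial value $\alpha_k/\beta$ was rejected at $x^k$. Now (2.2) gives $F(x^*)=0$, a contradiction.

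(c) The sequence $\{V_k\}$ is bounded. Its accumulation points lie in $\partial_BF(x^*)$, and hence in the open set of nonsingular matrices with $|V^{-1}|<b$. For large $k$, therefore, $V_k$ belongs to this set, and $h^k=-V_k^{-1}F(x^k)$ passes the first test in (i). By Lemma 2.1 below,

$$|x^k+h^k-x^*|\le b\,|F(x^k)-F(x^*)-V_k(x^k-x^*)|=o(|x^k-x^*|). \tag{2.5}$$

If $L$ is a Lipschitz constant for $F$ near $x^*$, then (2.5) and (2.1) give, for large $k$,

$$|F(x^k+h^k)|\le L\,|x^k+h^k-x^*|=o(|F(x^k)|).$$

Thus the second test in (i) is also passed for all large $k$. Then $x^{k+1}=x^k+h^k$, and (2.5) is the asserted super-linear convergence. $\square$

It remains to derive the standard expansion used in (2.5) from Definition 1.1.

**Lemma 2.1.** *If $F$ is semi-smooth at $x$, then*

$$\sup_{V\in\partial F(x+e)}|F(x+e)-F(x)-Ve|=o(|e|)\quad\text{as }e\to0.$$

*Proof.* Fix $\epsilon>0$ and a unit vector $h$, and let $\ell$ be the limit (1.2). Choose $\delta>0$ such that

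$$|Vw-\ell|\le\epsilon\quad\text{for } |w-h|<\delta,\quad 0<t<\delta,\quad V\in\partial F(x+tw). \tag{2.6}$$

For each $s>0$ we have $x+sw\in D_F$ for almost every $w$. By Fubini's theorem, almost every $w$ satisfies $x+sw\in D_F$ for almost every $s>0$. For such $w$ with $|w-h|<\delta$, and for $0<t<\delta$, the Lipschitz continuity of $s\mapsto F(x+sw)$ on $[0,t]$ and (2.6) yield

$$|F(x+tw)-F(x)-t\ell|=\Big|\int_0^t\big(F'(x+sw)w-\ell\big)\,ds\Big|\le\epsilon t.$$

By continuity, the left-hand side is at most $\epsilon t$ for every $w$ with $|w-h|<\delta$. Hence

$$|F(x+tw)-F(x)-tVw|\le2\epsilon t$$

for all $w,t,V$ as in (2.6). Finitely many of the balls $\{w:|w-h|<\delta\}$ cover the unit sphere. If $0<|e|$ is smaller than all their radii, the last inequality applies with $t=|e|$ and $w=e/|e|$. $\square$

**Remark 2.1.** (i) The proof is unchanged if the line search starts at $t=1$ instead of $t=\beta$.

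(ii) The variant in [IK, Remark 2.1(ii)] is covered as well. There (A.1) and (A.3) hold, the bound on $h^k$ is dropped, and $d(\cdot)$ is merely bounded on $S$. Both (2.2) and (2.3) remain valid, so the iterates stay in the bounded set $S$ and $\sum\alpha_kr_k<\infty$. An accumulation point with $F(x^*)\neq0$ would force $\alpha_k\to0$, and (2.2) along a subsequence gives a contradiction.

## 3 Role of the Assumptions

All examples have $m=1$. The first shows that Theorem 2.1 applies to problems excluded by (A.1) and (1.5). The other two concern the conventions recalled after the Algorithm.

**Example 3.1.** Let $F(x)=\max(0,x)$, $x^0=1$ and $d(x)=-F(x)$. Then $\theta$ is $C^1$ and $\theta'(x;d(x))=-2\theta(x)$, so (1.3) and (A.3) hold with $b=\bar\sigma=2$. However, $S=(-\infty,1]$ is unbounded, and (1.5) fails at every zero $x^*$ because $F'(x^*;-1)=0$.

**Example 3.2.** In [IK] the choice $d(x^k)=h^k$ is suggested when $\theta'(x^k;h^k)\le-\sigma\theta(x^k)$. This test cannot replace the hypotheses on $d(\cdot)$. Let

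$$F(x)=1+\max(x,x/2),\qquad x^0=0,\qquad\sigma=1,\qquad\gamma=1/2.$$

Conditions (A.1)–(A.3) hold for $d(x)=-2F(x)$, $\bar\sigma=2$ and $b=3$. For $V_0=1$, the direction $h^0=-1$ fails the second test in (i) and satisfies $\theta'(0;h^0)=-\sigma\theta(0)$. But

$$\theta(th^0)-\theta(0)=-t+t^2/4>-\sigma t\theta(0)\quad\text{for all }t>0,$$

so a line search along $h^0$ would never end.

**Example 3.3.** Some lower bound on $b$ is necessary for the super-linear rate. Let $F(x)=x$, $x^0=1$, $d(x)=-x/2$, $b=1/2$, $\bar\sigma=1$ and $\sigma=1/2$. Then (A.1)–(A.3) and (1.5) hold, and $F$ is smooth with $F'=1$. The Newton step always violates $|h^k|\le b|F(x^k)|$, while $t=\beta$ always satisfies (1.4). Hence $x^k=(1-\beta/2)^k$, which converges only linearly.
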